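# THE WORST-CASE ERROR BOUND EXPONENT FOR SEMI-INFINITE LINEAR COMPLEMENTARITY PROBLEMS REFORMULATED WITH FEWER PARAMETERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a solvable semi-infinite linear complementarity problem with smooth data on an $m$-dimensional cube and a Lipschitz error bound on bounded sets. We ask how much of this bound survives when the problem is rewritten, in the same linear form, with $k<m$ parameters and $C^s$ data. Put $\theta=(sm/k-\max\{1,s\})_+$. Every Hölder order below $2/(2+\theta)$ can be achieved without new variables. No order above it can be achieved, with any finite number of auxiliary variables, if the problem is quadratically full. This class contains monotone problems with quadratic data. For problems in it, $C^\infty$ reformulations with fewer parameters have no Hölder error bound, and a Lipschitz error bound forces the rows of any reformulation to have positive $m$-dimensional Hausdorff measure. The main tool is a Bertini-type theorem for functions that are only continuous on a comeager set.

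2020 *Mathematics Subject Classification.* 90C33, 90C34, 90C31, 52A20.

*Key words and phrases.* Semi-infinite complementarity problem, Hölder error bounds, ε-error bounds, extended formulation, Radon transform.

**1. Introduction.** Let $\Omega\subset\mathbb R^m$ be compact and let $F(x,w)=M(w)x+q(w)$, with $M$ and $q$ continuous. The semi-infinite linear complementarity problem SILCP$(q(w),M(w),\Omega)$ asks for $x\in\mathbb R^n$ such that

$$x\ge0,\quad F(x,w)\ge0,\quad x^TF(x,w)=0\qquad\forall w\in\Omega. \tag{1.1}$$

Its solution set $S^*$ is the zero set of the residual

$$r(x)=\max_{w\in\Omega}\|\min(x,F(x,w))\|_\infty .$$

Zhou, Xiu and Chen [17] pursued two aims for this problem. One was to shrink the index set: under an assumption on the rows of $(M(w),q(w))$, two classical problems describe $S^*$ [17, Theorem 2.3]. The other was to control the distance to $S^*$. For this they introduced ε-error bounds, $\operatorname{dist}(x,S^*)\le c\,r(x)+\varepsilon$, and asked how small $\varepsilon$ can be made. We show that these two aims conflict, and we determine the worst-case exponent of the trade-off.

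There are several ways to remove parameters. A space-filling curve replaces a cube by an interval and keeps the residual, but makes the data rough. Alternatively, one can list a dense sequence of scenarios along an interval and multiply each by a small bump function. This gives $C^\infty$ data but weakens the residual. Finally, one can add variables. For example, the constraint $\sum_jf_j(x,w_j)\ge0$ on a cube is equivalent to the one-parameter system $f_j(x,v)\ge t_j$, $\sum_jt_j\ge0$. Auxiliary variables can save an exponential number of constraints in related problems [2], so a lower bound has to allow for them.

Let $\Omega=[-1,1]^m$, $1\le k<m$, $s>0$, and

$$\theta=\Big(\frac{sm}{k}-\max\{1,s\}\Big)_+,\qquad \gamma^*=\frac{2}{2+\theta}. \tag{1.2}$$

All error bounds below are required on bounded sets only. Suppose that (1.1) has smooth data and a Lipschitz error bound. For every $\eta>0$ we construct a reformulation with $k$ parameters and $C^s$ data whose ε-error bounds hold with $c=O(\varepsilon^{-\theta/2-\eta})$. This gives Hölder error bounds of every order below $\gamma^*$.

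Our main result is the converse for *quadratically full* problems. In these, one slack $F_i(x,\cdot)$, $x\in S^*$, can be a multiple of the squared distance to any hyperplane from an open family. For such a problem, every SILCP reformulation with $k$ parameters and $C^s$ data needs $c\ge\kappa\varepsilon^{-\theta/2}$, however many variables it uses. Thus, in passing from two parameters to one, the threshold order is $1$ for $s\le1/2$, it is $2/3$ for Lipschitz data, and it is $1/2$ for $C^2$ data. With $C^\infty$ data no positive order is possible.

Hölder error bounds for a given semi-infinite system are studied in [9, 10]. Those works do not optimize over the descriptions of the solution set. Jaume and Puente [7] showed that balls of dimension at least three have no analytic one-parameter description in the original variables. With auxiliary variables, the closest results are those of Fawzi [3], Averkov [1] and Saunderson [13]. They exclude representations of semidefinite cones by, respectively, second-order cones, smaller semidefinite blocks, and products of cones with short chains of faces. Those obstructions concern face structure. They cannot decide our question, because a $C^\infty$ one-parameter system can describe any closed convex set.

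As in the factorization method of [15, 5], we decompose valid inequalities into rows of the reformulation. The difficulty is that the auxiliary variables may depend on the original ones in a discontinuous way. Theorem 3.1 shows that such functions still restrict to a generic hyperplane as algebraic functions do. Its proof combines a category argument in the style of Járai [6], the smoothing property of the Radon transform [11], and a jet argument that Timorin [14] used for smooth maps taking lines into hyperplanes. The final count uses the entropy method of Vitushkin and Yomdin [16].

Section 2 constructs the reformulations. Section 3 proves the theorem on hyperplanes, and Section 4 derives the lower bounds. Section 5 lists some remaining questions.

We use the following notation. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. For $s=j+\alpha$, with $j$ an integer and $0<\alpha\le1$, the class $C^s$ consists of the functions whose derivatives up to order $j$ are bounded and $\alpha$-Hölder. We write $\operatorname{cov}(A,\delta)$ for the least number of balls of radius $\delta$ that cover $A$, and $\mathcal H^m$ for Hausdorff measure. Affine functions and polynomials are normed by their coefficients.

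A property is *generic* if it holds outside a meager set. We use three standard facts [8, Section 8]. A Borel map is continuous after restriction to some comeager set. Preimages of comeager sets under continuous open maps are comeager. A comeager subset of an open set in a product of Euclidean spaces has comeager generic sections (the Kuratowski–Ulam theorem).

**2. Equivalent reformulations.** From now on $\Omega=[-1,1]^m$ and $S^*\ne\emptyset$.

**Definition 2.1.** A *reformulation* of (1.1) consists of a problem SILCP$(\tilde q(v),\tilde M(v),\tilde\Omega)$ in a variable $z\in\mathbb R^N$ and an affine map $\pi$ that takes its solution set onto $S^*$. Here $N$ is arbitrary, $\tilde\Omega$ is compact, and the data are continuous. The reformulation has *type* $(k,s)$ if $\tilde\Omega\subset\mathbb R^k$ and its data extend to $C^s$ functions on $\mathbb R^k$.

Let $\tilde F$ and $\tilde r$ be its mapping and its residual. For bounded $D\subset\mathbb R^N$, let $c_D(\varepsilon)$ be the least $c\ge1$ such that

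$$\operatorname{dist}(\pi z,S^*)\le c\,\tilde r(z)+\varepsilon\qquad\forall z\in D. \tag{2.1}$$

The reformulation has an *error bound of order* $\gamma\in(0,1]$ if $\operatorname{dist}(\pi z,S^*)\le C_D\,\tilde r(z)^\gamma$ on every bounded $D$.

By compactness, $c_D(\varepsilon)$ is finite for $\varepsilon>0$. An error bound of order $\gamma$ is equivalent to

$$c_D(\varepsilon)=O(\varepsilon^{1-1/\gamma})\quad(\varepsilon\downarrow0)\qquad\text{for every bounded }D. \tag{2.2}$$

For one direction use $\tilde r^\gamma\le\varepsilon+\varepsilon^{1-1/\gamma}\tilde r$. For the other take $\varepsilon=\tilde r(z)^\gamma$. We only ask that $\pi z$ be close to $S^*$, which is weaker than asking that $z$ be close to a solution of the reformulation.

**Lemma 2.2.** *Let $1\le k<m$.*

(a) *For $0<\alpha<k/m$ there is an $\alpha$-Hölder map $\varphi:\mathbb R^k\to[0,1]^m$ with $\varphi([0,1]^k)=[0,1]^m$.*

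(b) *Let $s\ge k/m$ and $\eta>0$. For $0<\delta\le1$ there is a smooth map $\varphi_\delta:\mathbb R^k\to\mathbb R^m$ such that $\varphi_\delta([0,1]^k)+\mathbb Z^m$ is $C\delta$-dense in $\mathbb R^m$, and $\|G\circ\varphi_\delta\|_{C^s}\le C_G\,\delta^{-\theta-\eta}$ for every smooth $\mathbb Z^m$-periodic function $G$.*

*Proof.* (a) This is the usual Cantor set construction. Put $\varrho=2^{-k/\alpha}<2^{-m}$. Place $2^{mk}$ disjoint closed cubes of side $\varrho$ in $[0,1]^k$, and match them with the $2^{mk}$ dyadic cubes of side $2^{-k}$ in $[0,1]^m$. Iteration gives a map from a Cantor set onto $[0,1]^m$. Two points first separated at step $j+1$ are at least $\kappa\varrho^j$ apart, and their images are within $C2^{-kj}=C\varrho^{\alpha j}$. Extend each coordinate to an $\alpha$-Hölder function on $\mathbb R^k$ and truncate it to $[0,1]$.

(b) If $s<1$, mollify the map in (a) at scale $\delta^{1/\alpha}$. This moves it by $O(\delta)$ and gives it an $s$-Hölder constant $O(\delta^{1-s/\alpha})$. It suffices to take $\alpha$ close to $k/m$.

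If $s\ge1$, put $Q=\lceil\delta^{-1/k}\rceil$, $b=Q^{m-k}$ and $e=Q^k$. Let $\Gamma_{ji}$ be the fractional part of $b^{i-1}/e^j$, for $1\le j\le m-k$ and $1\le i\le k$. Define

$$\varphi_\delta(v)=(bv,\ b\Gamma v).$$

Then $\|G\circ\varphi_\delta\|_{C^s}\le Cb^s\le C\delta^{-\theta}$.

As $\nu$ runs through $\{0,\dots,b-1\}^k$, the integer $l=\sum_i\nu_ib^{i-1}$ runs through $0,\dots,e^{m-k}-1$, and $\Gamma\nu\equiv(l/e^j)_j$ modulo $1$. The $j$th digit from the right of $l$ in base $e$ determines the fractional part of $l/e^j$ to within $1/e$. So the points $\Gamma\nu$ are $C\delta$-dense modulo $1$. Finally, for $\tau\in[0,1)^k$ we have $\varphi_\delta((\tau+\nu)/b)\equiv(\tau,\Gamma\tau+\Gamma\nu)$. This proves the density. $\square$

**Theorem 2.3.** *Suppose that $M$ and $q$ are $C^\infty$ on $\Omega$ and that (1.1) has an error bound of order $1$. Let $1\le k<m$, $s>0$ and $\eta>0$. Then there is a reformulation of type $(k,s)$, with $\pi$ the identity, such that*

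$$c_D(\varepsilon)=O(\varepsilon^{-\theta/2-\eta})\qquad\text{for every bounded }D.$$

*If $s<k/m$, it can be chosen with $\tilde r=r$.*

*Proof.* Put $G(x,\tau)=F(x,(\cos2\pi\tau_1,\dots,\cos2\pi\tau_m))$ and $\tilde\Omega=[0,1]^k$. If $s<k/m$, use Lemma 2.2(a) with $\alpha=s$ and set $\tilde F(x,v)=G(x,\varphi(v))$.

Otherwise let $\delta_j=2^{-j}$ and $h_j=\delta_j^{\theta+2\eta}$ for $j\ge1$. Choose disjoint cubes of side $\kappa j^{-2}$ in $\tilde\Omega$, and let $T_j$ map the $j$th cube affinely onto $[-1,2]^k$. Fix a smooth function $0\le\omega\le1$ that is supported in $(-1,2)^k$ and equals $1$ on $[0,1]^k$. Set

$$\tilde F(x,v)=\sum_jh_j\,\omega(T_jv)\,G\big(x,\varphi_{\delta_j}(T_jv)\big).$$

The coefficients of the $j$th term have $C^s$ norm $O(j^{2s}\delta_j^\eta)$, so the data are $C^s$. Each $\tilde F(\cdot,v)$ is a nonnegative multiple of some $F(\cdot,w)$. Hence $\tilde r=0$ on $S^*$.

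Let $x\in D$. The maximum and minimum of $G_i(x,\cdot)$ are attained at critical points. They are therefore attained to within $C\delta_j^2$ on $\varphi_{\delta_j}([0,1]^k)$. The function $\min(x_i,\cdot)$ is monotone and $1$-Lipschitz, and $|\min(a,hb)|\ge h|\min(a,b)|$ for $0\le h\le1$. It follows that

$$r(x)\le h_j^{-1}\tilde r(x)+C\delta_j^2\qquad\text{for all }j.$$

Thus $\tilde r$ vanishes only on $S^*$. Now apply the error bound for $r$, and choose $\delta_j^2$ comparable to a small multiple of $\varepsilon$. $\square$

**3. Polynomial relations on hyperplanes.** Let $m\ge2$ and $d=m-1$. For $\xi=(y,u)$ and $w=(p,t)$ in $\mathbb R^d\times\mathbb R$, put

$$\Phi(\xi,w)=u+t-y^Tp,\qquad H_w=\{\xi\mid\Phi(\xi,w)=0\}.$$

A *flag* is a pair $(\xi,w)$ with $\Phi(\xi,w)=0$. The flags at a given $\xi$, and those at a given $w$, are parametrized by

$$w(\xi,p)=(p,\ y^Tp-u),\qquad \xi(w,y)=(y,\ y^Tp-t).$$

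The roles of $\xi$ and $w$ are symmetric.

**Theorem 3.1.** *Let $m\ge2$, let $O\subset\mathbb R^m$ be nonempty and open, let $E\subset O$ be comeager, and let $a:E\to\mathbb R^\rho$ be continuous. Suppose that no nonzero $P\in\mathbb R[\xi]^\rho$ satisfies $P^Ta=0$ on a nonempty relatively open subset of $E$. Then, for generic $w$ such that $H_w$ meets $O$, no nonzero $P\in\mathbb R[y]^\rho$ satisfies $P^Ta=0$ on $E\cap H_w$.*

*Proof.* Suppose not. Then relations of some fixed degree bound $e$ exist for a nonmeager set of $w$. Let $b(\xi)\in\mathbb R^K$ list the functions $y^\nu a_i(\xi)$ with $|\nu|\le e$.

Define a *configuration* to consist of open sets $U\subset O$ and $L\subset\mathbb R^m$, with at least one flag in $U\times L$, and maps $A$ and $B$ with the following properties.

- They are defined and continuous on comeager subsets of $U$ and $L$, respectively.
- Their values are orthogonal projectors on $\mathbb R^K$. Each map has constant rank, and $B\neq0$.
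- $A(\xi)b(\xi)=b(\xi)$ for generic $\xi\in U$, and $A(\xi)B(w)=0$ for generic flags in $U\times L$.

*Step 1: a configuration exists.* Consider the comeager set of those $w$, among the ones with $H_w\cap O\ne\emptyset$, for which $E\cap H_w$ is comeager in $O\cap H_w$. On this set put

$$Z(w)=\{\beta\in\mathbb R^K\mid\beta^Tb=0\text{ on }E\cap H_w\}.$$

The graph of $Z$ is relatively closed. Indeed, let $w_j\to w$, $\beta_j\in Z(w_j)$ and $\beta_j\to\beta$. For generic $y$ with $\xi(w,y)\in O$, this point and the points $\xi(w_j,y)$ with $j$ large lie in $E$. So $\beta^Tb(\xi(w,y))=0$, and continuity gives $\beta\in Z(w)$.

The set where $Z\ne\{0\}$ is thus relatively closed and nonmeager. Hence $Z\ne\{0\}$ wherever it is defined in some nonempty open set $L$. Shrink $L$ around a point where $\dim Z$ is least. Then $Z$ has constant dimension and is continuous. Let $B(w)$ project onto $Z(w)$. By hypothesis $b\ne0$ generically, so we can take $U=O$ and let $A(\xi)$ project onto $\mathbb Rb(\xi)$.

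Now fix a configuration with $\operatorname{rank}A+\operatorname{rank}B$ maximal. It stays maximal when restricted to smaller open sets that contain a flag.

Apply the Kuratowski–Ulam theorem countably many times, each time discarding the flags with an exceptional end. This gives a comeager set of *good* flags on which $AB=0$, such that at either end of a good flag a generic flag is good. Replace $U$ and $L$ by the sets of ends of flags, and restrict $A$ and $B$ to the ends of good flags. A generic flag is then good at every point where $A$ or $B$ is defined. This property persists under restriction to smaller open sets.

*Step 2: each of $A$ and $B$ determines the other.* We claim that there are nonempty open sets $U'\subset U$ and $V_1,\dots,V_K\subset\mathbb R^d$, with $w(U'\times V_j)\subset L$, and a constant $\kappa>0$, with the following property. If $\xi\in U'$, $p_j\in V_j$, and the flags $(\xi,w(\xi,p_j))$ are good, then $T=\sum_jB(w(\xi,p_j))$ satisfies

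$$TA(\xi)=0,\qquad T\succeq\kappa\,(I-A(\xi)). \tag{3.1}$$

Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$ and $\chi=0$ on $[\kappa,\infty)$. It acts smoothly on symmetric matrices, and (3.1) gives

$$A(\xi)=\chi(T). \tag{3.2}$$

To prove the claim, let $S(\xi)\subset\ker A(\xi)$ be the span of the ranges of $B(w)$ over all good flags at $\xi$. Choose a point where $\dim S$ is largest, and $K$ good flags there that span $S$. Since $B$ is continuous, for nearby good flags the matrix $T$ has at least $\max\dim S$ eigenvalues above some $\kappa>0$. Its range lies in $S(\xi)$, so it equals $S(\xi)$. Thus $A'(\xi)=\chi(T)$ is the projector onto $S(\xi)^\perp$, and it has constant rank.

The map $A'$ is continuous, because for a convergent sequence in its domain the same $p_j$ can be used for all terms and for the limit. Its range contains that of $A$, and $A'B=0$ on good flags. Maximality gives $A'=A$, which proves the claim. The same argument applies with $A$ and $B$ exchanged.

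*Step 3: continuity.* Limits of $A$ and $B$ are taken along their domains. Formula (3.2) has the following consequence for *every* $\xi\in U'$:

(∗) If $B$ has a limit at $w(\xi,p)$ for generic $p\in\bigcup_jV_j$, then $A$ has a limit at $\xi$.

Indeed, given $\xi_l\to\xi$ in the domain of $A$, choose $p_j$ that give good flags at all $\xi_l$ and such that $B$ has a limit at $w(\xi,p_j)$. Then $A(\xi_l)$ converges.

Apply Step 2 to $(U',L)$ with the roles exchanged. We obtain open sets $L'\subset L$ and $Y_j$ with $\xi(L'\times Y_j)\subset U'$. Fix any $w_0=(p_0,t_0)\in L'$. The map

$$(y,p)\mapsto w(\xi(w_0,y),p)=\big(p,\ t_0+y^T(p-p_0)\big)$$

is a submersion where $p\ne p_0$. Hence, for generic $y\in\bigcup_jY_j$, its value lies in the domain of $B$ for generic $p\in\bigcup_jV_j$. By (∗), $A$ has a limit at $\xi(w_0,y)$ for generic such $y$. By the counterpart of (∗), $B$ has a limit at $w_0$.

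Therefore $B$ extends continuously to $L'$. Step 2 and (∗), applied to $(U',L')$, now extend $A$ continuously to a smaller open set. So we may assume that $A$ and $B$ are continuous on all of $U$ and $L$. By density, $AB=0$ on every flag, and we may regard every flag as good.

*Step 4: differentiability.* Let $f$ be continuous, compactly supported, and in the Sobolev space $H^\sigma(\mathbb R^m)$, where $\sigma\ge0$. Then

$$(y,u)\mapsto\int f(p,\ y^Tp-u)\,dp\quad\text{belongs to }H^{\sigma+d/2}_{\rm loc}. \tag{3.3}$$

To see this, let $\hat f(p,\tau)$ be the Fourier transform in the last variable. The function in (3.3) is $\iint\hat f(p,\tau)e^{2\pi i\tau(y^Tp-u)}\,dp\,d\tau$. For fixed $\tau$, the inner integral is a function of $y$ with frequencies $O(|\tau|)$ and squared $L^2$ norm $|\tau|^{-d}\|\hat f(\cdot,\tau)\|_2^2$. So the part with $|\tau|\ge1$ lies in $H^{\sigma+d/2}$. The remaining part is smooth.

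Suppose that $B\in H^\sigma_{\rm loc}(L)$, which is true for $\sigma=0$. Average $T$ over the $p_j$, using smooth probability densities with compact support in $V_j$. The average still satisfies (3.1), and hence (3.2). By (3.3) and a cutoff, it lies in $H^{\sigma+d/2}_{\rm loc}(U')$. Composition with a smooth map preserves $H^{\sigma'}_{\rm loc}\cap L^\infty_{\rm loc}$ for every $\sigma'>0$ [12, Chapter 5]. Hence $A\in H^{\sigma+d/2}_{\rm loc}(U')$.

Alternate the roles of $A$ and $B$, shrinking the open sets each time. Since $d\ge1$, finitely many steps and the Sobolev embedding make $A$ continuously differentiable $K$ times.

*Step 5: a polynomial relation.* The operators $\partial_{y_i}+p_i\partial_u$ differentiate along the hyperplanes of slope $p$. Let $R_j(\xi,p)$ be the span of the columns of all such derivatives of $A$ at $\xi$ of order at most $j$. Since $B(w)A=0$ on $H_w\cap U$, this space is orthogonal to the range of $B(w(\xi,p))$. Its dimension is therefore less than $K$.

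Choose a product of balls $U_0\times V_0$, with center $(\xi_0,p_0)$ and with $w(U_0\times V_0)\subset L$, on which $R_0,\dots,R_K$ all have constant dimension. Then $R_j=R_{j+1}$ there for some $j<K$. The derivatives of a local basis of $R_j$ along a hyperplane of slope $p$ stay in $R_j$. Hence $R_j(\cdot,p)$ is constant on the intersection of each such hyperplane with $U_0$.

The space $R_j(\xi_0,p)$ is spanned by vectors that are polynomial in $p$. By Cramer's rule there is a polynomial vector $\beta(p)$, with $\beta(p_0)\ne0$, that is orthogonal to it for $p$ near $p_0$. The range of $A(\xi)$ generically contains $b(\xi)$. So for generic $\xi\in U_0$ and all $p$ near $p_0$,

$$u-u_0=p^T(y-y_0)\quad\Longrightarrow\quad 0=\beta(p)^Tb(\xi)=\sum_i\beta_i(y,p)\,a_i(\xi).$$

Here the $\beta_i$ are polynomials, and the $\beta_i(\cdot,p_0)$ are not all zero. Substitute

$$p=p_0+(\tau,0,\dots,0),\qquad \tau=\frac{u-u_0-p_0^T(y-y_0)}{(y-y_0)_1}.$$

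On the nonempty open subset of $U_0$ where $\tau$ is defined and small, $(y,\tau)$ are coordinates. Thus the $\beta_i(y,p)$ become rational functions of $\xi$ that are not all zero. Clearing denominators gives a nonzero polynomial relation that holds generically on an open set. By continuity it holds on a relatively open subset of $E$, contrary to the hypothesis. $\square$

**Example 3.2.** Some regularity is needed in Theorem 3.1. Let $m=2$, and let $\partial$ be a nonzero derivation of the field $\mathbb R$. Its graph is dense in the plane, so $a=(1,\partial y,\partial u)$ satisfies no polynomial relation on any open set. Yet on every line $u=py-t$ we have $\partial u=p\,\partial y+y\,\partial p-\partial t$.

**4. Error bounds.** We first describe the problems to which the lower bound applies.

**Definition 4.1.** Problem (1.1) is *quadratically full* if there are an index $i$ and a nonempty open family of hyperplanes meeting $\operatorname{int}\Omega$ with the following property. For every $H$ in the family there is $x\in S^*$ such that $F_i(x,\cdot)$ is a positive multiple of $\operatorname{dist}(\cdot,H)^2$ on $\Omega$.

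**Example 4.2.** Take a variable $x_*$ and a variable $x_\nu$ for each monomial $w^\nu$ of degree at most two. Set

$$F_*(x,w)=\sum_\nu(x_\nu-1)w^\nu,\qquad F_\nu(x,w)=-w^\nu x_*.$$

Each $M(w)$ is skew-symmetric, so every scenario is monotone. The row $F_0=-x_*$ forces $x_*=0$, and

$$S^*=\{x\ge0\mid x_*=0,\ F_*(x,\cdot)\ge0\text{ on }\Omega\}.$$

A small multiple of the square of any affine function occurs as $F_*(x,\cdot)$ with $x\in S^*$. So the problem is quadratically full.

For arbitrary $x$ we have $|x_*|\le r(x)$, $x_\nu\ge-r(x)$ and $F_*\ge-r(x)$. Replace $x_*$ by $0$ and each $x_\nu$ by $(x_\nu)_+$, and then add $(n+1)r(x)$ to $x_0$. The result lies in $S^*$. Hence the problem has a global error bound of order $1$.

The next lemma shows that the parameter $w$ can be recovered from a single row of a reformulation.

**Lemma 4.3.** *Let $m\ge2$. Let $O\subset\mathbb R^m$ be nonempty, bounded and open, and suppose that each of its points lies on some $H_w$ with $w\in\operatorname{int}\Omega$. Let $z:O\to\mathbb R^N$ be bounded and Borel. Let $\mathcal G\ni0$ be a compact set of affine functions on $\mathbb R^N$ that are nonnegative on $z(O)$. Let $f_w$, $w\in\Omega$, be affine functions with*

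$$f_w(z(\xi))=\lambda(\xi)\,\Phi(\xi,w)^2, \tag{4.1}$$

*where $\lambda$ is positive and bounded.*

*Then there are a linear map $g\mapsto\psi_g$ into a Euclidean space and constants $\kappa,\varepsilon_0\in(0,1]$ with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$, $\Lambda\ge1$, and*

$$\operatorname{dist}(f_w,\Lambda\operatorname{conv}\mathcal G)\le\varepsilon\quad\text{for all }w\in\Omega\text{ with }H_w\cap O\ne\emptyset. \tag{4.2}$$

*Then the set $\mathcal R=\{\psi_g/\|\psi_g\|\mid g\in\mathcal G,\ \|\psi_g\|\ge\kappa/\Lambda\}$ satisfies*

$$\operatorname{cov}(\mathcal R,\sqrt\varepsilon)\ge\kappa\,\varepsilon^{-m/2}.$$

*If one $\Lambda$ satisfies (4.2) for every $\varepsilon>0$, then $\mathcal H^m(\mathcal G)>0$.*

*Proof.* Let $z$ be continuous on the comeager set $E$. We may shrink $O$ freely, intersecting $E$ with it each time.

*Step 1: polynomial coordinates.* For open $U\subset O$, consider the linear relations among $1,z_1(\xi),\dots,z_N(\xi)$ that have coefficients in the field $\mathbb R(\xi)$ and hold generically on $U$. They form a subspace of $\mathbb R(\xi)^{N+1}$, which can only grow as $U$ shrinks. Shrink $O$ so that this subspace is the same for all nonempty open $U\subset O$.

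Choose a maximal independent subfamily, and express all $N+1$ functions in terms of it with a common denominator. Shrink $O$ so that the denominator has no zero on its closure, and divide the subfamily by the denominator. We obtain a bounded map $a:E\to\mathbb R^\rho$ that satisfies the hypothesis of Theorem 3.1. We also obtain a linear map $g\mapsto P_g$, into polynomial vectors of degree at most some $e$, such that

$$g(z(\xi))=P_g(\xi)^Ta(\xi)\qquad(\xi\in E)$$

for every affine function $g$.

Put $g_0=\frac12(f_{(0,1)}+f_{(0,-1)})-f_{(0,0)}$. By (4.1), $g_0(z(\xi))=\lambda(\xi)$. Hence $P_{g_0}\ne0$, and independence gives $P_{f_w}=\Phi(\cdot,w)^2P_{g_0}$. Let $\psi_g$ be a fixed multiple of one component of $P_g$. With a suitable choice, and after shrinking $O$,

$$\psi_{f_w}=\Phi(\cdot,w)^2\,\psi_{g_0},\qquad\psi_{g_0}\ge1\text{ on }O. \tag{4.3}$$

By (4.2) and Carathéodory's theorem, $f_w$ lies within $\varepsilon$ of a sum $\sum_{j=1}^{N+2}\mu_jg_j$ with $g_j\in\mathcal G$ and $0\le\mu_j\le\Lambda$. Each term $g=\mu_jg_j$ satisfies

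$$0\le g(z(\xi))\le C_0\big(\Phi(\xi,w)^2+\varepsilon\big)\qquad(\xi\in E), \tag{4.4}$$

where $C_0$ depends only on the bounds for $z$ and $\lambda$. The map $P\mapsto\sup_E|P^Ta|$ is a norm on the polynomial vectors of degree at most $e$. So (4.4) implies $\|P_g\|\le C$, uniformly in $w$, $\varepsilon\le1$ and $\Lambda$.

*Step 2: approximate double roots.* Put $\delta=\sqrt\varepsilon$. Fix $w\in\operatorname{int}\Omega$ such that $H_w$ meets $O$ and the conclusion of Theorem 3.1 holds. By finite dimensionality there are finitely many points $\xi_l=(y_l,u_l)\in E\cap H_w$ and a constant $\kappa_w>0$ such that

$$\max_l|P(y_l)^Ta(\xi_l)|\ge\kappa_w\|P\|$$

for all $P\in\mathbb R[y]^\rho$ of degree at most $e$.

Let $g$ satisfy (4.4). With $\phi=\Phi(\xi,w)$, expand

$$P_g=P^{(0)}(y)+\phi\,P^{(1)}(y)+\phi^2P^{(2)}(y,\phi).$$

Evaluation at the points $\xi_l$ gives $\|P^{(0)}\|\le C_w\delta^2$.

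Since $E$ is dense, for small $\delta$ there are $\xi_l^\pm\in E$ within $C\delta$ of $\xi_l$ at which $\delta\le\pm\phi\le2\delta$. Nonnegativity of $g(z(\xi_l^\pm))$ yields

$$\pm P^{(1)}(y_l^\pm)^Ta(\xi_l^\pm)\ge-C_w\delta.$$

The map $a$ is continuous at $\xi_l$. Hence $\kappa_w\|P^{(1)}\|\le C_w\delta+o(1)\|P^{(1)}\|$ as $\delta\downarrow0$, uniformly in $g$. Therefore

$$\|P^{(1)}\|\le C_w\delta\qquad\text{for }\varepsilon\le\varepsilon_w. \tag{4.5}$$

This holds for generic $w$ in a nonempty open set. By Baire's theorem, $C_w$ and $\varepsilon_w$ can be taken constant on a set $W$ that is dense in a ball $L$ inside that open set.

*Step 3: recovering $w$.* Let $w_0$ be the center of $L$, and choose $\xi_0=(y_0,u_0)\in O\cap H_{w_0}$. By (4.3), after shrinking $L$ we have $\partial_u^2\psi_{f_w}(\xi_0)\ge1$ for all $w\in L$.

Let $w\in W\cap L$ and let $\varepsilon$ be small. One of the terms $g=\mu_jg_j$ then satisfies $\partial_u^2\psi_g(\xi_0)\ge1/(2N+4)$. Thus $\kappa\le\|\psi_g\|\le C$. Since $\mu_j\le\Lambda$, the polynomial $\hat\psi_w=\psi_g/\|\psi_g\|$ belongs to $\mathcal R$.

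Polynomials of bounded degree and norm one have uniformly bounded derivatives near $\xi_0$. Together with (4.5), this gives a fixed ball $O_1$ about $\xi_0$ such that

$$\partial_u^2\hat\psi_w\ge\kappa\ \text{ on }O_1,\qquad|\partial_u\hat\psi_w|\le C\delta\ \text{ on }O_1\cap H_w. \tag{4.6}$$

Shrink $L$ again, and choose a ball $Y$ about $y_0$, so that $\xi(L\times Y)\subset O_1$. For $w,w'\in W\cap L$ and $y\in Y$, the points $\xi=\xi(w,y)$ and $\xi'=\xi(w',y)$ differ only in the last coordinate. By (4.6),

$$\kappa\,|y^T(p-p')-(t-t')|\le|\partial_u\hat\psi_w(\xi)-\partial_u\hat\psi_w(\xi')|\le C\delta+C\|\hat\psi_w-\hat\psi_{w'}\|.$$

Taking the supremum over $y\in Y$ gives

$$\|w-w'\|\le C_1\big(\delta+\|\hat\psi_w-\hat\psi_{w'}\|\big). \tag{4.7}$$

The set $W\cap L$ contains at least $\kappa\delta^{-m}$ points that are $4C_1\delta$-separated. Their polynomials $\hat\psi_w$ are $3\delta$-separated. This proves the covering estimate.

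Finally, suppose that $\Lambda$ does not depend on $\varepsilon$. Then $\mathcal R$ is a fixed compact set. For any $w\in L$, approach $w$ through $W$, let $\varepsilon\downarrow0$, and pass to a convergent subsequence. This gives $\hat\psi_w\in\mathcal R$ satisfying (4.6), and hence (4.7), with $\delta=0$. So $L$ is a Lipschitz image of a subset of $\mathcal R$. In turn, $\mathcal R$ is a Lipschitz image of a subset of $\mathcal G$. Thus $\mathcal H^m(\mathcal G)>0$. $\square$

We also need an upper bound on the number of directions that a $C^s$ family of rows can take.

**Lemma 4.4.** *Let $\psi:\mathbb R^k\to\mathbb R^K$ be of class $C^s$, and let $\tilde\Omega\subset\mathbb R^k$ be compact. For $0<h,\delta\le1$, the set $\mathcal R_h=\{\psi(v)/\|\psi(v)\|\mid v\in\tilde\Omega,\ \|\psi(v)\|\ge h\}$ satisfies*

$$\operatorname{cov}(\mathcal R_h,\delta)\le C\,h^{-k/s}\,\delta^{-k/\min\{1,s\}}.$$

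*Proof.* If $s\le1$, the normalized map has $s$-Hölder constant $O(1/h)$ on the set where $\|\psi\|\ge h$. Cover $\tilde\Omega$ by cubes of side $\kappa(h\delta)^{1/s}$.

Let $s>1$. Cover $\tilde\Omega$ by $O(h^{-k/s})$ cubes of side $h^{1/s}$, and rescale one of them to $[0,1]^k$. Taylor's formula gives $\psi/h=T+R$. Here $T$ is a polynomial of degree less than $s$, and $R$ has supremum norm and Lipschitz constant at most $C$. Consider

$$\Sigma=\Big\{\Big(v,\ \frac{T(v)}{1+\|T(v)\|},\ \frac1{1+\|T(v)\|}\Big)\ \Big|\ v\in[0,1]^k\Big\}.$$

A $k$-dimensional semialgebraic subset of a fixed cube can be covered by $C\delta^{-k}$ balls of radius $\delta$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials [16, Chapter 5]. This applies to $\Sigma$, uniformly in $T$.

The map $(v,\zeta,\tau)\mapsto\zeta+\tau R(v)$ is $C$-Lipschitz on $\Sigma$, and its value is a positive multiple of $\psi(v)$. Where $\|T+R\|\ge1$ we have $1+\|T\|\le(2+C)\|T+R\|$, so this value has norm at least $1/(2+C)$. Normalization is therefore Lipschitz there. Each cube contributes $O(\delta^{-k})$ balls. $\square$

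**Theorem 4.5.** *Let $m\ge2$, and let (1.1) be quadratically full.*

(a) *For every reformulation of type $(k,s)$ with $1\le k<m$, there are a ball $D$ and a constant $\kappa>0$ such that*

$$c_D(\varepsilon)\ge\kappa\,\varepsilon^{-\theta/2}\qquad\text{for all small }\varepsilon>0.$$

(b) *If a reformulation, with any compact index set and continuous data, has an error bound of order $1$, then the set of all rows of the matrices $(\tilde M(v),\tilde q(v))$ has positive $\mathcal H^m$ measure.*

*Proof.* Put $f_w(z)=F_i(\pi z,w)$, with $i$ as in Definition 4.1. For $J\subset\{1,\dots,N\}$, let $\mathcal G_J$ consist of $0$ and the affine functions

$$z_j,\ \ \tilde F_j(\cdot,v)\quad(\text{all }j),\qquad-z_j\quad(j\notin J),\qquad-\tilde F_j(\cdot,v)\quad(j\in J),$$

where $v\in\tilde\Omega$. A solution with support $J$ makes every function in $\mathcal G_J$ nonnegative. For every $J$ and every $z\in\mathbb R^N$,

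$$\tilde r(z)\le\max_{g\in\mathcal G_J}\,(-g(z)). \tag{4.8}$$

By quadratic fullness there is a closed ball of points $\xi$, each lying on some $H_w$ with $w\in\operatorname{int}\Omega$, such that for each $\xi$ some solution $z$ and some $\lambda>0$ satisfy

$$f_w(z)=\lambda\,\Phi(\xi,w)^2\qquad\forall w\in\Omega.$$

For each $J$ and each integer $R$, consider the triples $(\xi,z,\lambda)$ that satisfy this identity together with $\|z\|\le R$, $1/R\le\lambda\le R$, and $g(z)\ge0$ for all $g\in\mathcal G_J$. They form a compact set. The projections of these countably many sets cover the ball, so one projection contains a nonempty open set $O$.

Choose the lexicographically least point of each fiber. This gives a Borel map $z(\xi)$, and the assumptions in the first paragraph of Lemma 4.3 hold with $\mathcal G=\mathcal G_J$.

Let $D$ be the closed ball of radius $R+1$ about the origin. Since $F_i(\cdot,w)\ge0$ on $S^*$, there is $C\ge1$ with $f_w(z)\ge-C\operatorname{dist}(\pi z,S^*)$. Put $\Lambda=Cc_D(\varepsilon)$. By (2.1) and (4.8),

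$$\min_{z\in D}\ \max_{g\in\operatorname{conv}\mathcal G}\ \big(f_w(z)+C\varepsilon-\Lambda g(z)\big)\ge0.$$

By the minimax theorem, there is $g\in\operatorname{conv}\mathcal G$ such that the affine function $f_w+C\varepsilon-\Lambda g$ is nonnegative on $D$.

If $\xi\in O\cap H_w$, the value of this function at $z(\xi)$ is at most $C\varepsilon$. It is nonnegative on the unit ball about $z(\xi)$, so all its coefficients are $O(\varepsilon)$. Thus (4.2) holds with a constant multiple of $\varepsilon$ in place of $\varepsilon$.

For (a), the set $\mathcal G$ is a finite union of single functions and $C^s$ families indexed by $\tilde\Omega$. Let $\delta$ be a suitable constant multiple of $\sqrt\varepsilon$. Lemmas 4.3 and 4.4 give

$$\delta^{-m}\le C\,\Lambda^{k/s}\,\delta^{-k/\min\{1,s\}}.$$

Hence $\Lambda\ge\kappa\,\delta^{-(sm/k-\max\{1,s\})}$. Together with $\Lambda\ge1$, this proves (a).

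For (b), $c_D(\varepsilon)$ is bounded, so one $\Lambda$ works for all $\varepsilon$. Lemma 4.3 gives $\mathcal H^m(\mathcal G)>0$. Apart from finitely many elements, $\mathcal G$ consists of rows of $(\tilde M(v),\tilde q(v))$ and their negatives. $\square$

Combining Theorems 2.3 and 4.5 with (2.2) gives the exact threshold.

**Corollary 4.6.** *Let (1.1) be quadratically full, with $C^\infty$ data and an error bound of order $1$, as in Example 4.2. Let $1\le k<m$. Then the supremum of the orders of error bounds, over all reformulations of type $(k,s)$, is*

$$\gamma^*=\begin{cases}1,&0<s\le k/m,\\[2pt] \dfrac{2k}{k+sm},&k/m\le s\le1,\\[8pt] \dfrac{2k}{2k+s(m-k)},&s\ge1.\end{cases}$$

*The supremum is the same with or without auxiliary variables. No reformulation with $k$ parameters and $C^\infty$ data has an error bound of positive order.*

Some hypothesis such as quadratic fullness is necessary. If the data are affine in $w$, the vertices of $\Omega$ already give the same residual.

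Lemma 4.3 also applies to semidefinite constraints, with no smoothness assumption.

**Corollary 4.7.** *Let $m\ge2$. Let $\mathcal G$ be a compact set of affine functions on $\mathbb R^N$ that are all positive at some point $\hat z$. If an affine map $\pi$ takes $\{z\mid g(z)\ge0\ \ \forall g\in\mathcal G\}$ onto the cone of positive semidefinite matrices of order $m+1$, then $\mathcal H^m(\mathcal G)>0$.*

*Proof.* Put $f_w(z)=\zeta^T\pi(z)\zeta$ with $\zeta=(t,1,-p)$. If $\pi(z)=(1,u,y)(1,u,y)^T$, then $f_w(z)=\Phi(\xi,w)^2$. As in the proof of Theorem 4.5, such feasible points $z$ can be chosen boundedly and in a Borel way for $\xi$ in an open set near the origin.

By the Farkas lemma for semi-infinite systems [4, Chapter 3], $f_w$ lies in the closed convex cone generated by $\mathcal G\cup\{1\}$. Evaluation at $\hat z$ bounds the sum of the multipliers uniformly for $w\in\Omega$. So $f_w\in\Lambda\operatorname{conv}(\mathcal G\cup\{0,1\})$ for a fixed $\Lambda$, and Lemma 4.3 applies. $\square$

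A linear matrix inequality of order at most $m$ has its rows on a smooth image of a sphere of dimension at most $m-1$. After passing to the minimal face to obtain strict feasibility, Corollary 4.7 therefore recovers the results of [3, 1] that a semidefinite cone of order at least three has no representation by smaller blocks.

**5. Conclusions.** For quadratically full problems with smooth data and a Lipschitz error bound, the best ε-error bound constant obtainable with $k<m$ parameters and $C^s$ data grows with exponent $\theta/2$. Auxiliary variables do not lower this exponent. Every other problem on the cube with smooth data and a Lipschitz error bound does at least as well. Three questions remain open here. (a) For which $s\ge k/m$ is the supremum in Corollary 4.6 attained? (b) What is the best order for a given problem that is not quadratically full? (c) Does Theorem 3.1 hold with Lebesgue measure in place of category?
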